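# Logarithm-Free Minimax Regret at Every Horizon in Average-Reward Ergodic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the minimax regret in the ergodic Average-reward Markov Decision Processes (AMDPs) studied by Gong and Wang (2020). Consider $S$ states, $A$ actions, mixing time $t_{mix}$ and ergodicity parameter $\tau$. We give a policy iteration method whose expected regret along one trajectory satisfies, for every $T\ge1$,

$$R(T)\le C\,\tau^{11/4}\sqrt{t_{mix}SAT},$$

with no logarithmic factor and no additive term. Together with a lower bound inside the same class, this shows that the minimax regret has order $\min\{T,\sqrt{t_{mix}SAT}\}$ for each fixed $\tau\ge9/4$, uniformly in the other four parameters. A second algorithm needs no bound on $\tau$ and has regret at most $C\sqrt{t_{mix}SAT}+C\,t_{mix}SA\log^2(t_{mix}SA)$. In both bounds $C$ is a universal constant.

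**Keywords:** minimax regret, Markov decision process, mixing time, policy iteration, Bellman residual, reinforcement learning

## 1. Introduction

In average-reward reinforcement learning, an agent controls an unknown Markov decision process along a single trajectory. Its regret is the reward lost relative to an optimal policy. We study this problem when every policy mixes within $t_{mix}$ steps and has a stationary distribution within a factor $\sqrt\tau$ of uniform. For this class, Gong and Wang (2020) designed a primal-dual algorithm with regret
$$\tilde O\big(t_{mix}^2\tau^{3/2}\sqrt{(\tau^3+A)ST}\big).$$

Sharper rates are known up to logarithmic factors. Wei et al. (2020) obtained $\tilde O(\sqrt{t_{mix}^3\tau SAT})$ on this class, and Ortner (2020) reported $\tilde O(\sqrt{t_{mix}SAT})$ for an algorithm that enumerates policies. Zhang and Ji (2019) and Boone and Zhang (2024) reached $\tilde O(\sqrt{\mathrm{sp}(h^*)SAT})$ for large $T$, where $\mathrm{sp}(h^*)\le2t_{mix}$ is the span of the optimal bias. The best finite-time bound we know is
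$$\tilde O\big(\sqrt{\mathrm{sp}(h^*)SAT}+\mathrm{sp}(h^*)S^2A\big),$$
due to Zamir et al. (2026a), who leave the removal of the extra state factor in the second term open.

Logarithm-free regret was recently obtained in the episodic problem. For $K$ episodes of length $N$, Zamir et al. (2026b) prove $O(\sqrt{N^3SAK}+N^3S^2A\log^2K)$, which has the exact order after a polynomial burn-in. Logarithms cannot always be removed: Chen (2026) shows that an unbounded extra factor is necessary in horizon-free learning.

This paper makes three contributions:

- For bounded $\tau$, we match upper and lower bounds up to a constant at *every* horizon. This includes horizons shorter than the cover time, when some states have not been seen at all.
- Without any bound on $\tau$, we prove a logarithm-free leading term with a universal constant. The additive term is nearly linear in $t_{mix}SA$.
- We develop two tools. One evaluates a policy on the well-visited states only, with no logarithmic loss. The other retires stored data at random times, so that overfitting can be controlled in MDPs with cycles.

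## 2. Preliminaries

### 2.1. Average-Reward Markov Decision Problem

The state space $\mathcal S$ and action space $\mathcal A$ have sizes $S,A\ge2$. Playing $a$ at $s$ draws a reward and a next state $(r,s')\in[0,1]\times\mathcal S$ from an unknown law, with mean reward $r_{sa}$ and transition vector $P_{sa}$. The initial distribution is arbitrary.

A stationary, possibly randomized policy $\pi$ has transition matrix $P^\pi$ and mean reward vector $r^\pi$. We assume that every $P^\pi$ is irreducible and aperiodic, with stationary distribution $\nu^\pi$. Writing $\nu f=\sum_s\nu(s)f(s)$, the average reward is $\rho^\pi=\nu^\pi r^\pi$.

### 2.2. Min-Max Identities

The Bellman equation $\rho^*+h^*(s)=\max_a\{r_{sa}+P_{sa}h^*\}$ has a solution, and a deterministic policy $\pi^*$ attaining the maximum is optimal (Puterman, 1994, Section 8.4). Define the gaps
$$g(s,a)=\rho^*+h^*(s)-r_{sa}-P_{sa}h^*\ge0,\qquad g^\pi(s)=\sum_a\pi(a|s)g(s,a).$$
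At a stationary distribution, the Lagrangian of the Bellman linear program does not depend on the value variable. That is, for every $h\in\mathbb R^{\mathcal S}$,
$$\rho^\pi=\nu^\pi(r^\pi+P^\pi h-h),\qquad\text{and in particular}\qquad\rho^*-\rho^\pi=\nu^\pi g^\pi.\tag{1}$$
Throughout, $H=2t_{mix}$ and $\mathrm{sp}(f)=\max f-\min f$.

## 3. Two Online Algorithms

Three standard steps each cost a logarithm: waiting for all states to be visited, estimating values uniformly over states, and estimating action values uniformly over actions. Algorithm 1 avoids all three.

**Evaluating a policy on the well-visited states.** We run the current policy for a fixed time and keep the set $G$ of states visited often enough. We then minimize the $\ell_1$ Bellman residual of the chain watched on $G$, a classical construction (Aldous and Fill, 2002). No value is estimated outside $G$.

**Improving the policy with local bandits.** With the value estimate frozen, each state of $G$ faces a stochastic bandit problem. Placing a learner at every state follows Even-Dar et al. (2009) and Wei et al. (2020). Our bonus is inversely proportional to the number of pulls, as in Lee and Oh (2025).

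> **Algorithm 1: Bandit Policy Iteration**
>
> **Input:** $\mathcal S,\mathcal A,t_{mix},\tau$. Start from any stationary policy $\pi_0$.
>
> For $k=0,1,2,\dots$, set $\pi=\pi_k$ and
> $$x_k=25\tau^4HA(1+1/\tau)^k,\quad m=\lceil x_k\rceil,\quad n=32m\lceil\sqrt\tau S\rceil,\quad B=\sqrt{\tau Hm/A}.$$
>
> 1. *Evaluation.* Follow $\pi$ for $n$ steps. Let $G$ be the states visited more than $m$ times; it is nonempty because $n>mS$. For $s\in G$ and $i\le m$, let $r_{s,i}$ be the reward at the $i$-th visit to $s$, and let $y_{s,i}$ be the next state of $G$ visited. Compute
> $$(\hat\rho,\hat h)\in\operatorname*{argmin}_{\rho\in[0,1],\,h\in[0,H]^G}\ \frac1S\sum_{s\in G}\Big|\frac1m\sum_{i=1}^m\big(r_{s,i}+h(y_{s,i})\big)-h(s)-\rho\Big|.\tag{2}$$
> 2. *Improvement.* Run for $n$ more steps. At the first $m$ visits to each $s\in G$, play an action maximizing (mean feedback) $+\,B/$(number of pulls), trying unpulled actions first. These statistics are local to $s$ and to this stage. The feedback is $r+\hat h(y)$, where $r$ is the immediate reward and $y$ is the next state of $G$ visited. At all other steps follow $\pi$.
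> 3. *Update.* Let $G'\subseteq G$ be the states that made all $m$ pulls. On $G'$, let $\pi_{k+1}(\cdot|s)$ be the frequencies of those pulls. Elsewhere let $\pi_{k+1}=\pi$.

When $\tau$ is large, the agent must seek out rare states. Algorithm 2 does this by optimism.

**An index that adapts to the variance.** Let $\omega\in[1,H]$ be an upper bound on $\mathrm{sp}(h^*)$. The choice $\omega=H$ is always valid. Set
$$\eta=\frac1{60H},\quad\lambda_0=\min\Big\{\frac\eta2,\sqrt{\frac{SA}{\omega T}}\Big\},\quad\lambda_j=4^j\lambda_0,\quad L=5\log(2T),\quad\gamma=\frac T{T+1},$$
and let $J$ be the largest $j$ with $\lambda_j\le\eta/2$. For a batch $D$ of $n\ge1$ samples $(r_i,s_i')$, define
$$\Psi_\lambda(Y)=\frac1\lambda\log\Big(\frac1n\sum_{i=1}^ne^{\lambda Y(r_i,s_i')}\Big),$$
$$F_D(v)=\min\Big\{1+\max v,\ \min_{0\le j\le J}\Big[\Psi_{\lambda_j}\big(r+v(s')\big)+\frac{2^j}{\lambda_jn}\Big]+\frac{2L}{\eta n}\Big\}.$$
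For the empty batch, $F_\emptyset(v)=1+\max v$.

Like MOSS (Audibert and Bubeck, 2009), this index may fall slightly below the true value. Zamir et al. (2026b) use variance-adaptive MOSS bonuses in episodic MDPs and average the shortfall under an occupancy measure, and our analysis shares that idea. We also clip the span, as in Fruit et al. (2018) and Zamir et al. (2026a), using $\mathrm{clip}(v)=\min\{v,\min v+4H\}$.

**Retiring data at random times.** Each state-action pair has one active batch, which is discarded after a random number of visits. The retirement times then act as a random sample of the times at which the batch is used.

> **Algorithm 2: Optimism with Random Retirement**
>
> **Input:** $\mathcal S,\mathcal A,t_{mix},\omega,T$. Each active batch $D(s,a)$ starts empty, with a lifetime of one visit. For $t=1,\dots,T$:
>
> 1. Let $V_t$ be the unique solution of $V=\gamma\,\mathrm{clip}\big(\max_aF_{D(\cdot,a)}(V)\big)$. It changes only when a batch changes.
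> 2. Play $a_t\in\operatorname{argmax}_aF_{D(s_t,a)}(V_t)$ and put $(r_t,s_{t+1})$ in the buffer of $(s_t,a_t)$.
> 3. If the lifetime of $D(s_t,a_t)$ has ended, replace it by the buffer and empty the buffer. If the new batch has size $n$, draw its lifetime uniformly from $\{1,\dots,16n\}$ visits.

## 4. Regret Analysis

### 4.1. Main Result

We use the regret of Gong and Wang (2020),
$$R(T)=\mathbf E^{\pi^*}\Big[\sum_{t=1}^Tr_t\Big]-\mathbf E^{alg}\Big[\sum_{t=1}^Tr_t\Big],$$
and state their hypotheses as two separate assumptions.

**Assumption 1 (Mixing).** *The integer $t_{mix}\ge1$ satisfies $\|(P^\pi)^{t_{mix}}(s,\cdot)-\nu^\pi\|_{TV}\le1/4$ for all $\pi$ and $s$.*

**Assumption 2 ($\tau$-stationarity).** *For all $\pi$ and $s$, $\frac1{\sqrt\tau S}\le\nu^\pi(s)\le\frac{\sqrt\tau}S$.*

**Theorem 1.** *There is a universal constant $C$ such that the following hold for every $T\ge1$.*

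*(a) Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$R(T)\le C\,\tau^{11/4}\sqrt{t_{mix}SAT}.$$

*(b) Under Assumption 1 alone, Algorithm 2 satisfies*
$$R(T)\le C\sqrt{\omega SAT}+C\,t_{mix}SA\log^2(t_{mix}SA),\qquad\text{where }\omega\le2t_{mix}.$$

*(c) For all $S,A\ge2$, $t_{mix}\ge1$, $\tau\ge9/4$ and every algorithm, some MDP satisfying both assumptions has*
$$R(T)\ge\tfrac1{750}\min\big\{T,\sqrt{t_{mix}SAT}\big\}.$$

Since $R(T)\le T$ and $\min\{x,y\}\le\sqrt{xy}$, choosing the better algorithm gives the following.

**Corollary 2.** *Let $\tau\ge9/4$, and let $\mathfrak R(T)$ be the minimax regret under Assumptions 1 and 2. For every $T\ge1$,*
$$\frac1{750}\le\frac{\mathfrak R(T)}{\min\{T,\sqrt{t_{mix}SAT}\}}\le C\min\big\{\tau^{11/4},\ \log(t_{mix}SA)\big\}.$$
*For $T\ge t_{mix}SA\log^4(t_{mix}SA)$, the ratio is at most a universal constant for every $\tau$.*

Compared with Gong and Wang (2020), the factor $t_{mix}^2$ becomes $\sqrt{t_{mix}}$. Part (a) removes every logarithm, and part (b) removes $\tau$.

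To compare with Zamir et al. (2026a), take $A$, $\tau$ and $t_{mix}$ bounded. Their worst-case bound is trivial until $T$ is of order $S^2$, and comes within logarithmic factors of the optimum from order $S^3$ onward. Part (a) is within a constant of the optimum at every $T$. Their result does cover the larger class of weakly communicating MDPs.

### 4.2. Sketch of the Proof

**Residual of the value estimate.** The variance of a function along transitions is controlled by its span times the $\ell_1$ norm of its drift. We therefore cover the value functions in a norm built from these two quantities. A net at one constant scale suffices. Its logarithmic size is $O(S)$, which matches the $S$ states over which the errors are averaged.

**Progress of one iteration.** Any two stationary distributions differ by at most a factor $\tau$. By (1), a greedy step therefore closes a $1/\tau$ fraction of the optimality gap. This argument goes back to Kakade and Langford (2002); see also Sidford et al. (2019). Poorly visited states are charged their true gaps $g^\pi$, whose average is bounded independently of $H$.

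**Overfitting in Algorithm 2.** The value function depends on the batches used to evaluate it. When a batch retires, however, the other active batches all retire later or never. Thus the dependence is acyclic once the retirement order is fixed. We combine this observation with the leave-one-out method of Agarwal et al. (2020) and a union bound over update orders, in the spirit of the profiles of Zhang et al. (2024). Random lifetimes transfer the bound from retirement times to all times.

## 5. Summary

For fixed $\tau\ge9/4$, the minimax expected regret of $\tau$-stationary AMDPs has order $\min\{T,\sqrt{t_{mix}SAT}\}$ at every horizon. The constant is independent of $\tau$ outside the range $t_{mix}SA<T<t_{mix}SA\log^4(t_{mix}SA)$. Whether it is also independent of $\tau$ inside that range remains open. Like the algorithm of Gong and Wang, ours take parameter bounds as input. Unlike theirs, they store samples and do not run in $O(SA)$ memory.

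## References

A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Monograph, 2002.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.

Y. Chen. Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737, 2026.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

R. Fruit, M. Pirotta, A. Lazaric, and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*, 2018.

H. Gong and M. Wang. A duality approach for regret minimization in average-reward ergodic Markov decision processes. *L4DC*, 2020.

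T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.

H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.

R. Ortner. Regret bounds for reinforcement learning via Markov chain concentration. *JAIR*, 2020.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

A. Sidford, M. Wang, L. Yang, and Y. Ye. Improved upper and lower bounds for policy and strategy iteration. *NeurIPS OptRL Workshop*, 2019.

C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, and R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*, 2020.

G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026a.

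G. Zamir, V. Boone, M. Zurek, and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026b.

Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*, 2019.

## Appendix A. Notations and Basic Facts

The letter $C$ denotes a universal constant that may change between occurrences. A *behavior* is any history-dependent rule for choosing actions. We write
$$\|f\|=\frac1S\sum_s|f(s)|,\qquad\sigma_{sa}^2=\mathrm{Var}_{sa}\big(r+h^*(s')\big),\qquad\mathrm{Gap}(T)=\mathbf E\sum_{t\le T}g(s_t,a_t).$$
Under Assumption 2, $\|f\|$ and $\nu^\pi|f|$ differ by at most a factor $\sqrt\tau$, for every $\pi$.

**Lemma 3.** *Suppose Assumption 1 holds.*

*(a) For any rewards in $[0,1]$ and any $\pi$, the solutions of $\rho^\pi+h^\pi=r^\pi+P^\pi h^\pi$ have span at most $H$. In particular, $\mathrm{sp}(h^*)\le H$.*

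*(b) For any behavior and any fixed time interval, $\mathbf E\sum(\rho^*-r_t)$ and $\mathbf E\sum g(s_t,a_t)$ differ by at most $H$. Also $R(T)\le\mathrm{Gap}(T)+H$.*

*(c) For any behavior, $\mathbf E\sum_{t\le n}\sigma^2_{s_ta_t}\le6\omega(n+\omega)$.*

**Proof.** (a) Two rows of $(P^\pi)^{t_{mix}}$ are within $1/2$ in total variation. Hence $\mathrm{sp}((P^\pi)^tr^\pi)\le2^{-\lfloor t/t_{mix}\rfloor}$. Up to a constant, $h^\pi=\sum_{t\ge0}((P^\pi)^tr^\pi-\rho^\pi)$, so its span is at most $2t_{mix}$.

(b) Sum the identity $\rho^*-r_{sa}=g(s,a)+P_{sa}h^*-h^*(s)$ along the trajectory. For the last claim, subtract the same sum for $\pi^*$, whose gaps vanish.

(c) Normalize $h=h^*$ to lie in $[0,\omega]$. Since $h(s)-P_{sa}h\ge-1$,
$$\mathrm{Var}_{sa}(h)\le P_{sa}h^2-h(s)^2+2\omega\big(h(s)-P_{sa}h+1\big).$$
The expected sum over $n$ steps is at most $3\omega^2+2\omega n$. Finally, $\sigma_{sa}^2\le2+2\mathrm{Var}_{sa}(h)$. ∎

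## Appendix B. Analysis of One Iteration

In this appendix both assumptions hold. Fix an iteration of Algorithm 1 and condition on its past. Write $\pi'$ for the next policy, $\Delta=\rho^*-\rho^\pi$, and $\epsilon=\sqrt{\tau HA/m}\le1$.

**Theorem 4.** *The iteration satisfies*
$$\mathbf E[\rho^*-\rho^{\pi'}]\le(1-1/\tau)\Delta+C\sqrt\tau\,\epsilon,$$
*and the expected sum of the gaps over its $2n$ steps is at most $2n(\Delta+C\sqrt\tau\,\epsilon)$.*

The proof uses four lemmas.

**Lemma 5.** *Under any behavior and from any start, the number $N_s$ of visits to $s$ in $n$ steps satisfies $\mathbf P(N_s\le m)\le H/m$ and $\mathbf EN_s\le2n\sqrt\tau/S$.*

**Proof.** Apply the Bellman equation and Lemma 3(a) to the reward $1-\mathbb 1_s$. We obtain $u$ with $\mathrm{sp}(u)\le H$ and $p\ge1/(\sqrt\tau S)$ such that
$$\mathbb 1_s(x)\ge p+P_{xa}u-u(x)\quad\text{for all }x,a.$$
By optional stopping, the expected time to make $H$ visits is at most $2H/p$. So a block of $4H\lceil\sqrt\tau S\rceil$ steps contains at least $H$ visits with conditional probability at least $1/2$.

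There are $k=\lfloor8m/H\rfloor\ge7m/H$ such blocks. If $N_s\le m$, at most $k/4$ of them succeed. By binomial domination and Hoeffding's inequality, this has probability at most $e^{-k/8}\le H/m$.

The Bellman equation for the reward $\mathbb 1_s$ similarly gives $\mathbf EN_s\le n\sqrt\tau/S+H$, and $H\le n/S$. ∎

For a nonempty set $G$, let $\mathcal V_G$ be the space of functions with $P^\pi f=f$ outside $G$. Each function on $G$ has a unique extension to $\mathcal V_G$, namely its expected value at the first entrance to $G$ under $\pi$. The extension has the same span, and we identify the function with it.

Let $\bar\pi$ agree with $\pi$ outside $G$. For $s\in G$, let $y$ be the next state of $G$ visited from $s$ under $\bar\pi$. Then $\mathbf Ef(y)=P^{\bar\pi}f(s)$ for $f\in\mathcal V_G$. Put $M_f^{\bar\pi}(s)=\mathbf E(f(y)-f(s))^2$ on $G$, and $M_f^{\bar\pi}=0$ elsewhere.

**Lemma 6.** *For $f\in\mathcal V_G$, we have $\nu^{\bar\pi}M_f^{\bar\pi}\le\mathrm{sp}(f)\,\nu^{\bar\pi}|P^{\bar\pi}f-f|$.*

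**Proof.** Center $f$ so that $|f|\le\mathrm{sp}(f)/2$. Let $w\in\mathcal V_G$ equal $f^2$ on $G$. Then
$$M_f^{\bar\pi}=P^{\bar\pi}w-w-2f\cdot(P^{\bar\pi}f-f)$$
on $G$, and both sides vanish outside $G$. Average under $\nu^{\bar\pi}$. ∎

**Lemma 7.** *The residual $\delta=r^\pi+P^\pi\hat h-\hat h-\hat\rho$ satisfies $\mathbf E\min\{1,\|\delta\|\}\le C\epsilon$.*

**Proof.** Write $P=P^\pi$, and imagine the evaluation stage continued forever.

*Step 1: a uniform deviation bound.* Fix a nonempty deterministic set $G$. By the strong Markov property, the successors $y_{s,i}$, for $s\in G$ and $i\le m$, are independent. Let $\hat P_Gf(s)=\frac1m\sum_if(y_{s,i})$. On $\mathcal V_G$ modulo constants, consider the norm
$$\mathcal N(f)=\|Pf-f\|+\mathrm{sp}(f)/H.$$
If $\mathcal N(f)\le1$, Lemma 6 gives $\sum_{s\in G}M_f^\pi(s)\le\tau SH$. For fixed signs $c_s$, the sum $\sum_{s,i}c_s(f(y_{s,i})-Pf(s))$ thus has variance at most $m\tau SH$, and its terms are bounded by $H$. By Bernstein's inequality, for $z\ge1$ it is at most
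$$\sqrt{2zS\cdot m\tau SH}+zSH\le3z\epsilon\,mS$$
except with probability $e^{-zS}$.

The unit ball of $\mathcal N$ has a $1/2$-net of at most $5^S$ points. There are at most $2^S$ sign vectors and $2^S$ sets $G$. The map $f\mapsto\|(\hat P_Gf-Pf)\mathbb 1_G\|$ is a seminorm that vanishes on constants, so passing from the net to the ball loses a factor of two. Therefore
$$Z=\max_G\ \sup_{f\in\mathcal V_G,\ \mathcal N(f)\le1}\|(\hat P_Gf-Pf)\mathbb 1_G\|$$
satisfies $\mathbf P(Z>6z\epsilon)\le(20e^{-z})^S$. Hence $\mathbf EZ\le C\epsilon$.

*Step 2: a good feasible point.* Now let $G$ be the algorithm's set and $b=|G^c|/S$. Lemma 5 gives $\tau\,\mathbf Eb\le\epsilon^2$.

Normalize $h^\pi$ to $[0,H]$, let $h^\circ\in\mathcal V_G$ agree with it on $G$, and put $u=h^\circ-h^\pi$. The residual of $(\rho^\pi,h^\circ)$ is $\delta^\circ=Pu-u$. On $G$ we have $u=0$, so $|\delta^\circ|\le P|u|-|u|$. Outside $G$ we have $Pu-u=r^\pi-\rho^\pi$, so $P|u|-|u|\ge-1$. Averaging under $\nu^\pi$ gives $\nu^\pi(|\delta^\circ|\mathbb 1_G)\le\nu^\pi(G^c)$. Hence $\|\delta^\circ\mathbb 1_G\|\le\tau b$.

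*Step 3: comparison.* Let $a=\frac1S\sum_s|\frac1m\sum_{i\le m}r_{s,i}-r^\pi(s)|$, so that $\mathbf Ea\le m^{-1/2}\le\epsilon$. For a feasible pair $(\rho,h)$, let $\hat\ell$ be the objective in (2) and let $\ell=\|(r^\pi+Ph-h-\rho)\mathbb 1_G\|$. Then $\mathcal N(h)\le\ell+2$, so
$$|\ell-\hat\ell|\le a+Z(\ell+2).$$
Apply this to $(\hat\rho,\hat h)$ and to $(\rho^\pi,h^\circ)$. When $Z\le1/2$, it yields $\|\delta\mathbb 1_G\|\le3\tau b+4a+8Z$. Also $|\delta|\le1$ outside $G$. Thus in all cases $\min\{1,\|\delta\|\}\le4\tau b+4a+8Z$. Take expectations. ∎

**Lemma 8.** *Consider an $A$-armed stochastic bandit with rewards in $[0,c]$, in which an optimal arm has variance $v$. If $B\ge3c$, the index of Algorithm 1 has expected regret at most $3AB+6mv/B$ in $m$ rounds.*

**Proof.** We use Kingman's (1962) inequality: a random walk from zero with i.i.d. steps of mean $-x<0$ and variance $v$ has expected supremum at most $v/(2x)$.

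Let $Y_i$ be the rewards of the optimal arm, $\mu^*$ their mean, and
$$d=\sup_{k\ge1}\Big(\mu^*-\frac1k\sum_{i\le k}Y_i-\frac Bk\Big)_+.$$
If $d>x$, the walk $\sum_{i\le k}(\mu^*-Y_i-x)$ exceeds $B$. It exceeds $B/3$ with probability at most $3v/(2xB)$. When it first does so it is at most $2B/3$, so it must then gain more than $B/3$ again. Hence $\mathbf P(d>x)\le(3v/(2xB))^2$, and $\mathbf Ed\le3v/B$.

Arms with gap at most $2d$ cost at most $2md$ in total. Consider an arm with mean $\mu$, rewards $Y_i'$ and gap $\beta>2d$. It is never pulled again once $\sum_{i\le k}(\mu+\beta/2-Y_i')\ge B$. By Wald's identity, the first such $k$ has expectation at most $2(B+c)/\beta$. Each arm therefore adds at most $3B$ in expectation. ∎

**Proof of Theorem 4.** By Lemma 7, the event $\|\delta\|>1$ has probability at most $C\epsilon$. On it we bound $\rho^*-\rho^{\pi'}$ by $1$ and the reward lost in the improvement stage by $n$. In what follows, suppose $\|\delta\|\le1$.

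*Step 1: the bandit errors.* Condition on the evaluation stage, and put
$$q(s,a)=r_{sa}+P_{sa}\hat h-\hat h(s)-\hat\rho,\qquad\alpha(s)=\max_aq(s,a)-\delta(s)\ge0.$$
Outside $G$ the agent follows $\pi$. So the feedback for $(s,a)$ has a fixed law, with mean $q(s,a)+\hat h(s)+\hat\rho$, and it arrives before the next decision at $s$.

Imagine the stage continued until every bandit has made $m$ pulls. For $s\in G$, let $\zeta(s)$ be the average of $\max_{a'}q(s,a')-q(s,a)$ over those pulls $a$. Set $\zeta=0$ outside $G$.

Let $\bar\pi$ be deterministic and greedy for $q$ on $G$, and equal to $\pi$ elsewhere. The function $P^{\bar\pi}\hat h-\hat h$ is at least $-1-|\delta|$ and has mean zero under $\nu^{\bar\pi}$. Its mean absolute value is therefore at most $2(1+\sqrt\tau\|\delta\|)\le4\sqrt\tau$. Lemma 6 gives $\|M_{\hat h}^{\bar\pi}\|\le4\tau H$.

The variances $v(s)$ of the optimal arms thus satisfy $\|v\mathbb 1_G\|\le1+8\tau H\le9\tau H$. Since $B\ge5H\ge3(H+1)$, Lemma 8 gives
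$$\mathbf E\|\zeta\|\le3AB/m+54\tau H/B=57\epsilon.$$

*Step 2: progress.* Let $\pi^\dagger$ equal $\pi^*$ on $G'$ and $\pi$ elsewhere. Apply (1) with $h=\hat h$ to $\pi$, $\pi^\dagger$ and $\pi'$:
$$\rho^{\pi^\dagger}-\rho^\pi\le\nu^{\pi^\dagger}(\alpha\mathbb 1_{G'})+2\sqrt\tau\|\delta\|,$$
$$\rho^{\pi'}-\rho^\pi\ge\nu^{\pi'}(\alpha\mathbb 1_{G'})-\sqrt\tau\|\zeta\|-2\sqrt\tau\|\delta\|.$$
Since $\nu^{\pi'}\ge\nu^{\pi^\dagger}/\tau$, it follows that
$$\rho^*-\rho^{\pi'}\le(1-1/\tau)\Delta+(\rho^*-\rho^{\pi^\dagger})/\tau+\sqrt\tau\big(\|\zeta\|+4\|\delta\|\big).$$
By (1), $\rho^*-\rho^{\pi^\dagger}\le\sqrt\tau\|g^\pi\mathbb 1_{\mathcal S\setminus G'}\|$. The function $g^\pi$ is fixed before the iteration, and $\|g^\pi\|\le\sqrt\tau$. Lemma 5, applied to both stages, gives $\mathbf P(s\notin G')\le2H/m$. So over the whole iteration, $\mathbf E[\rho^*-\rho^{\pi^\dagger}]\le2\tau H/m$. The first claim now follows from Step 1 and Lemma 7.

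*Step 3: cost.* By Lemma 3(a), the evaluation stage has $\mathbf E\sum(\rho^*-r_t)\le n\Delta+H$. In the improvement stage, conditionally on the evaluation stage,
$$\mathbf E\sum(\hat\rho-r_t)\le H-\mathbf E\sum q(s_t,a_t)\le H+\sum_s|\delta(s)|\,\mathbf EN_s+mS\,\mathbf E\|\zeta\|.$$
By Lemma 5, this is at most $H+n(2\sqrt\tau\|\delta\|+57\epsilon)$. Moreover, $\rho^*-\hat\rho\le\Delta+\sqrt\tau\|\delta\|$ by (1). Lemmas 7 and 3(b), together with $H\le n\epsilon$, give the second claim. ∎

## Appendix C. Regret of Algorithm 1 in T Time Steps

**Proof of Theorem 1(a).** Let $\Delta_k=\mathbf E[\rho^*-\rho^{\pi_k}]$. Theorem 4 gives a universal $C_1$ with
$$\Delta_{k+1}\le(1-1/\tau)\Delta_k+C_1\tau\sqrt{HA/x_k}.$$
Since $\sqrt{x_k/x_{k+1}}\ge1-1/(2\tau)$, induction yields $\Delta_k\le\max\{5,2C_1\}\,\tau^2\sqrt{HA/x_k}$.

Let time $T$ lie in iteration $k$. Gaps are nonnegative, so we may complete that iteration:
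$$\mathrm{Gap}(T)\le C\sum_{j\le k}\sqrt\tau Sx_j\cdot\tau^2\sqrt{HA/x_j}\le C\tau^{7/2}S\sqrt{HAx_k}.$$
The same bound holds for $R(T)$ by Lemma 3(b). Also,
$$T\ge\sqrt\tau S\sum_{j<k}x_j=\tau^{3/2}S(x_k-x_0).$$
If $x_k\ge2x_0$, then $x_k\le2T/(\tau^{3/2}S)$ and the claim follows. Otherwise $T\le C\tau^{3/2}Sx_0\le C\tau^{11/2}HSA$, and so $R(T)\le T\le C\tau^{11/4}\sqrt{HSAT}$. ∎

## Appendix D. Regret of Algorithm 2

Only Assumption 1 is used here. We may assume $T\ge HSA$, since otherwise $R(T)\le HSA$.

Each $F_D$ is monotone, commutes with adding constants, and lies between $\min v$ and $1+\max v$. The clipping map has the first two properties as well. So the map defining $V_t$ is a monotone $\gamma$-contraction in the supremum norm, and
$$0\le V_t\le T,\qquad\mathrm{sp}(V_t)\le4H,\qquad V_t(s)+V_t(s)/T\le\max_aF_{D(s,a)}(V_t).\tag{3}$$

We may generate all batches in advance. For each pair, the sizes are $n_0=0$, $n_1=1$, and then $n_{k+1}$ uniform on $\{1,\dots,16n_k\}$. Given the sizes, all samples are independent. Call a batch *relevant* if its size lies in $[1,T]$. Every nonempty batch used by the algorithm is relevant.

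**Lemma 9.** *For each pair and each $i\ge0$, the expected number of batches with size in $[2^i,2^{i+1})$ is at most $3$.*

**Proof.** For $k\ge1$ we have $\mathbf E[n_{k+1}^{-1/2}\mid n_k]\le\frac12n_k^{-1/2}$. By Markov's inequality, $l$ steps after first entering the interval the size is below $2^{i+1}$ with probability at most $\sqrt2\,2^{-l}$. Sum over $l\ge0$. ∎

We record some scalar bounds. Let $Y$ have range at most $5H$ and variance $\sigma^2$, and let $0<\lambda\le\eta$. Put $U=(e^{\lambda(Y-\mathbf EY)}-1)/\lambda$, and let $\hat U$ be its mean over a batch of size $n$. Since $\lambda|Y-\mathbf EY|\le1/12$, Taylor expansion gives
$$\lambda\sigma^2/3\le\mathbf EU\le\lambda\sigma^2,\qquad\mathbf EU^2\le2\sigma^2,\qquad2\min\{\hat U,0\}\le\Psi_\lambda(Y)-\mathbf EY\le\hat U.\tag{4}$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain, for $|\theta|\le\eta$,
$$\mathbf Ee^{\theta n\hat U}\le e^{\theta n\mathbf EU+2\theta^2n\sigma^2},\qquad\text{and hence}\qquad\mathbf Ee^{\lambda n(\Psi_\lambda(Y)-\mathbf EY-3\lambda\sigma^2)}\le1.\tag{5}$$

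For a batch $D$ of $(s,a)$, let $X=r+h^*(s')$ and $\sigma^2=\sigma_{sa}^2$. Define
$$I_D^+=\min_j\Big[\Psi_{2\lambda_j}(X)+\frac{2^j}{\lambda_jn}\Big],\qquad I_D^-=\min_j\Big[\Psi_{\lambda_j/2}(X)+\frac{2^j}{\lambda_jn}\Big]+\frac L{\eta n}.$$
Cauchy–Schwarz gives $\Psi_\lambda(Y+Y')\le\Psi_{2\lambda}(Y)+\Psi_{2\lambda}(Y')$, and $\Psi_\lambda$ is nondecreasing in $\lambda$. With $f=v-h^*$, it follows that
$$\min\Big\{1+\max v,\ I_D^--\Psi_\eta(-f)+\frac L{\eta n}\Big\}\le F_D(v)\le I_D^++\Psi_\eta(f)+\frac{2L}{\eta n}.\tag{6}$$
Define the shortfall $d_D=(\mathbf EX-I_D^-)_+$ and the excess $o_D=(I_D^+-\mathbf EX-9\lambda_0\sigma^2)_+$.

**Lemma 10.** *Summing over the relevant batches of one pair,*
$$\mathbf E\sum_Dd_D\le C\lambda_0\sigma^2+CH/T,\qquad\mathbf E\sum_D|D|\,o_D\le C/\lambda_0+CHL^2.$$
*Given the sizes, each relevant batch also satisfies $\mathbf P(d_D>\eta\sigma^2)\le e^{-L}$.*

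**Proof.** By Lemma 9, it suffices to bound the expectation at each size $n$ and sum the maxima over dyadic intervals.

*Shortfall.* Let $y_j=2^j/(\lambda_jn)+L/(\eta n)$. By (4), (5) and $x_+\le e^{\theta nx}/(\theta n)$, every $0<\theta\le\eta$ gives
$$\mathbf Ed_D\le\sum_{j\le J}\frac2{\theta n}\exp\Big(2\theta^2n\sigma^2-\frac{\theta n\lambda_j\sigma^2}6-\frac{\theta ny_j}2\Big).$$
If $\sigma\sqrt n<1/\eta$, take $\theta=\eta$. Each term is at most $CHe^{-L/2}/n$. Since $J+1\le T$, these sizes contribute at most $CH/T$.

Otherwise take $\theta=1/(\sigma\sqrt n)$ and put $w=\lambda_j\sigma\sqrt n$. The $j$-th term is at most
$$\frac{C\lambda_j\sigma^2}we^{-(w+2^j/w)/6}\le C\lambda_0\sigma^2\cdot4^je^{-2^{j/2}/6}\cdot\frac{e^{-(w+1/w)/12}}w.$$
The last factor has a universally bounded sum over dyadic intervals of $n$. The middle factor is summable in $j$.

*Excess.* Put $x=n\lambda_0^2\sigma^2$. If $x\ge1$, take $j=0$, whose penalty is at most $\lambda_0\sigma^2$. Then (5) with $\lambda=2\lambda_0$ gives $n\lambda_0\mathbf Eo_D\le e^{-4x}$.

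If $x<1$, take the largest $j\le J$ with $8^jx\le1$. By (4),
$$n\lambda_0\mathbf Eo_D\le2\cdot4^jx+\sqrt{2x}+2^{-j}\le6x^{1/3}+2^{-J}.$$
There are at most $L$ dyadic intervals, and $2^{-J}\le\sqrt{8\lambda_0/\eta}$. The total is at most $C/\lambda_0+CL/\sqrt{\lambda_0\eta}\le C/\lambda_0+CHL^2$.

*Tail.* By Jensen's inequality, $\Psi_\lambda(X)$ is at least the sample mean $\hat X$. The last claim follows from $\mathbf Ee^{\eta n(\mathbf EX-\hat X-\eta\sigma^2)}\le1$. ∎

For a relevant batch of $(s,a)$, measure its overfit to a function $f$ by
$$Z_D(f)=\eta n\big[\Psi_\eta(f)-P_{sa}f-3\eta\mathrm{Var}_{sa}(f)\big]_+.$$
Set $Z_D=0$ for all other batches.

**Lemma 11.** *Fix the batch sizes. Let $V=\gamma\,\mathrm{clip}(\Phi(V))$, where each coordinate of $\Phi$ is a maximum or minimum of a fixed finite collection of maps $F_{D'}$. For any relevant batch $D$ and either sign,*
$$\mathbf E\big[e^{Z_D(\pm(V-h^*))}\mid\text{all other batches}\big]\le10T^2.$$

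**Proof.** Replace $F_D$ by a constant $u$, and let $V^u$ be the resulting fixed point. It does not depend on $D$, has span at most $4H$, and satisfies $\|V^u-V^{u'}\|_\infty\le|u-u'|$. By uniqueness, $V=V^u$ at $u=F_D(V)\in[0,T+1]$.

Round this $u$ to a grid of spacing $1/T$, which has at most $2T^2$ points. The bracket in $Z_D$ changes by at most $3/T$, so $Z_D$ changes by at most $1$. Applying (5) at each grid point bounds the expectation by $1+2eT^2\le10T^2$. ∎

**Lemma 12.** *There is a random variable $\xi\ge0$ such that $V_t(s)/T\ge\rho^*-\xi$ for all $t\le T$ and all $s$, and $\mathbf E\xi\le C\lambda_0\omega+CH/T$.*

**Proof.** Write $P,\nu,\sigma^2(s)$ for the quantities under $\pi^*$. Let $W$ solve $W=\gamma\,\mathrm{clip}(\min_DF_D(W))$, where the minimum at $s$ ranges over the empty and relevant batches of $(s,\pi^*(s))$. Monotonicity gives $V_t\ge W\ge0$. Set
$$\xi=(\rho^*-\min W/T)_+,\qquad\Delta=\rho^*-\max W/T.$$
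Then $\xi\le\min\{1,\Delta_++4H/T\}$.

By Lemmas 9–11, outside an event of probability at most $2/T$, all these relevant batches satisfy $d_D\le\eta\sigma^2(s)$ and $Z_D(h^*-W)\le L$. Assume this holds and that $\Delta>0$. Let $d(s)$ be the largest of their shortfalls at $s$.

Let $f$ be $W-h^*$ shifted to have minimum zero, so $0\le f\le5H$. A clipped state has $f(s)\ge4\gamma H-H\ge H$. Hence, wherever $f(s)<H$, the fixed-point equation and (6) give
$$f(s)-Pf(s)\ge\Delta-d(s)-3\eta\mathrm{Var}_s(f).\tag{7}$$
For $0\le x<H$ and $0\le y\le5H$,
$$\Big(1-\frac yH\Big)_+^2-\Big(1-\frac xH\Big)^2\ge\frac2H\Big(1-\frac xH\Big)\Big[x-y+\frac{(y-x)^2}{10H}\Big].$$
Indeed, the left side exceeds its linear approximation by $(y-x)^2/H^2$ when $y\le H$, and by at least $(1-x/H)(y-x)/H$ when $y>H$.

Put $p=(1-f/H)_+$. Combining the last display with (7) and $3\eta\le1/(10H)$ yields
$$P(p^2)-p^2\ge\frac{2p}H(\Delta-d).\tag{8}$$
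This also holds, trivially, where $p=0$.

Start at a state $s_0$ with $p(s_0)=1$. Using (8), $d\le\eta\sigma^2$ and Lemma 3(c),
$$P^{t_{mix}}(p^2)(s_0)\ge1-\frac{2\eta}H\cdot9H^2=0.7.$$
Assumption 1 now gives $\nu p\ge\nu(p^2)\ge1/3$. Averaging (8) under $\nu$ gives $\Delta\le3\nu d$. Finally, $\nu\sigma^2\le6\omega$ by letting $n\to\infty$ in Lemma 3(c), so Lemma 10 completes the proof. ∎

Let $D_t$ be the active batch of $(s_t,a_t)$, and put $Z_t=Z_{D_t}(V_t-h^*)$. Let $M\ge1$ be the number of retirements in $T$ steps. Lemma 9 gives $\mathbf EM\le CSAL$.

**Lemma 13.** *We have $\mathbf E\sum_{t\le T:\,D_t\ne\emptyset}Z_t/|D_t|\le CSAL^2$.*

**Proof.** Condition on the batch sizes. Fix a deterministic word $w$ of $k$ state-action pairs, read as an order of retirement. The word determines which batches are active before each retirement. Let $Z_i(w)$ be the overfit of the $i$-th retiring batch to $V-h^*$, where $V$ is computed from the batches active just before it retires.

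For $i'>i$, the variable $Z_{i'}(w)$ does not depend on the samples of the $i$-th retiring batch. Integrate out the first retiring batch, then the second, and so on. Lemma 11 gives
$$\mathbf E\exp\Big(\sum_{i\le k}Z_i(w)\Big)\le(10T^2)^k.$$
There are $(SA)^k$ words of length $k$. Hence
$$\mathbf E\sum_{k\ge1}\sum_{|w|=k}(20SAT^2)^{-k}\exp\Big(\sum_{i\le k}Z_i(w)\Big)\le1.$$
Keep only the word that actually occurs and apply Jensen's inequality:
$$\mathbf E\sum_{t\le T}Z_t\,\mathbb 1\{D_t\text{ retires at step }t\}\le\log(20SAT^2)\,\mathbf EM\le CSAL^2.$$

Now consider the history that reveals each lifetime only when it ends. The variable $Z_t$ is determined once $a_t$ is chosen. Given that history, a nonempty $D_t$ retires at step $t$ with probability at least $1/(16|D_t|)$. The claim follows. ∎

**Proof of Theorem 1(b).** Let $f_t$ be $V_t-h^*$ shifted to have minimum zero. Use the subscript $t$ for quantities at $(s_t,a_t)$. Since $\mathbf E_{sa}X=\rho^*+h^*(s)-g(s,a)$, combining (3), (6) and Lemma 12 gives
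$$P_tf_t-f_t(s_t)\ge g_t-\xi_t-3\eta\mathrm{Var}_t(f_t),\qquad\xi_t=\xi+9\lambda_0\sigma_t^2+o_{D_t}+\frac{2L+Z_t}{\eta|D_t|}.$$
If $D_t$ is empty, the inequality holds with $\xi_t=7H$. This happens at most $SA$ times.

Let $\chi(x)=x+x^2/(10H)$. On $[0,5H]$ we have $1\le\chi'\le2$ and $0\le\chi\le8H$. Expanding $\chi$ around $f_t(s_t)$ and using $6\eta=1/(10H)$ cancels the variance term:
$$P_t\chi(f_t)-\chi(f_t(s_t))\ge g_t-2\xi_t.$$
The function $f_t$ is determined before $s_{t+1}$ is drawn, and it changes at most $M$ times. Telescoping gives
$$\mathrm{Gap}(T)\le2\,\mathbf E\sum_{t\le T}\xi_t+8H(\mathbf EM+1).$$
Each nonempty batch $D$ is used at most $16|D|$ times. Lemmas 3, 9, 10, 12 and 13 therefore yield
$$R(T)\le C\Big(\lambda_0\omega T+\frac{SA}{\lambda_0}+HSAL^2\Big)\le C\sqrt{\omega SAT}+CHSAL^2.$$
If $T\le(HSA)^4$, then $L\le C\log(t_{mix}SA)$. Otherwise $HSAL^2\le T^{1/4}L^2\le C\sqrt T$. The theorem follows in both cases. ∎

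## Appendix E. Lower Bound

**Proof of Theorem 1(c).** We spread the two-state construction of Jaksch et al. (2010) over two groups of states. Set
$$\ell=\max\big\{2,\min\{t_{mix},\lfloor T/(SA)\rfloor\}\big\},\qquad\delta=\frac1\ell,\qquad\epsilon=\frac1{32}\sqrt{\delta\min\{1,SA/T\}}\le\frac\delta4.$$
Split $\mathcal S$ into $\mathcal S_0$ and $\mathcal S_1$, of sizes $\lfloor S/2\rfloor$ and $\lceil S/2\rceil$. Each state $s$ has a hidden action $\theta_s$. From $(s,a)$, the next state lies in $\mathcal S_1$ with probability
$$\delta+(1-2\delta)\mathbb 1\{s\in\mathcal S_1\}+\epsilon\mathbb 1\{a=\theta_s\},$$
and it is uniform within its group. The reward is $\mathbb 1\{s'\in\mathcal S_1\}$. The initial state is uniform in a group chosen by a fair coin.

*Step 1: the assumptions.* Under any behavior, the probability of $\mathcal S_1$ stays in $[1/2,5/8]$. So each state has probability between $3/(4S)$ and $3/(2S)$ at all times, and Assumption 2 holds for $\tau\ge9/4$.

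Any two transition rows are within $1-7\delta/4$ in total variation. Hence every policy mixes within $\ell$ steps, and within one step when $\ell=2$. This gives Assumption 1.

*Step 2: regret in terms of mistakes.* Let $z_t=\mathbf P(s_t\in\mathcal S_1)$ and $p_t=\mathbf P(a_t\ne\theta_{s_t})$. Then $\mathbf Er_t=z_{t+1}=\delta+(1-2\delta)z_t+\epsilon(1-p_t)$. Always playing $\theta$ is optimal, and
$$R(T)=\epsilon\sum_{t=1}^Tp_t\sum_{j=0}^{T-t}(1-2\delta)^j.$$
The inner sums add up to at least $\frac\ell2(T-\frac\ell2+1)\ge\ell T/3$, because either $\ell=2$ or $\ell\le T/4$.

*Step 3: mistakes are frequent.* Draw the $\theta_s$ independently and uniformly. Fix $s$ and the hidden actions at the other states. Let $\mathbf P_a$ be the law of the trajectory when $\theta_s=a$, and $\mathbf P_0$ the law when $s$ has no hidden action.

Condition on the past and on the group of $s_t$. The probability of $\{s_t=s,\ a_t\ne a\}$ is then at most $3/S$, and it is the same function under $\mathbf P_a$ and $\mathbf P_0$. Thus
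$$\mathbf P_a(s_t=s,\ a_t\ne a)\ge\mathbf P_0(s_t=s,\ a_t\ne a)-\frac3S\|\mathbf P_a-\mathbf P_0\|_{TV}.$$
The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. So each visit to $(s,a)$ adds at most $8\epsilon^2/(3\delta)$ to $\mathrm{KL}(\mathbf P_0\|\mathbf P_a)$. The expected number of visits to $s$ is at most $3T/S$. By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_a\|\mathbf P_a-\mathbf P_0\|_{TV}\le2\epsilon\sqrt{\frac T{\delta SA}}\le\frac1{16}.$$
Averaged over $\theta$, each state therefore contributes at least $\frac12\cdot\frac3{4S}-\frac3{16S}=\frac3{16S}$ to $p_t$. So the average of $p_t$ is at least $3/16$. By Step 2, some $\theta$ has
$$R(T)\ge\frac{\epsilon\ell T}{16}=\frac{\sqrt\ell}{512}\min\{T,\sqrt{SAT}\}\ge\frac1{750}\min\{T,\sqrt{t_{mix}SAT}\},$$
where the last step uses $\ell\ge\min\{t_{mix},T/(2SA)\}$. ∎
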